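# Certifying Differential Privacy Without Per-Query Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Bell, Goldwasser, Kim, and Watson (CRYPTO 2024) showed how an untrusted curator can prove that its answers to counting queries are differentially private. Their protocol prepares certified noise for every future query. For $n$ records of $d$ bits and $Q$ queries under a fixed privacy budget, it needs about $n2^d+Q^2$ preprocessing operations and has error about $\sqrt Q$. We ask: *must preprocessing grow with the number of queries?*

1. We give a 3-round, public-coin Certified DP protocol for $Q$ adaptive counting queries with $O(2^d+nd)$ preprocessing operations and error $\sqrt n\,d^{1/4}$, up to logarithmic factors. Privacy holds against unbounded verifiers. Soundness assumes either the hardness of discrete logarithms in the random oracle model, or DLIN with a reference string. The group order must exceed a fixed polynomial in $nQ$.
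2. Each answer is certified non-interactively with $O(s+\log(nQ))$ cryptographic operations, where $s$ is the sparsity of the query. On at most $O(n\sqrt d)$ queries, both parties also perform $O(d2^d)$ arithmetic operations in the clear.
3. We prove that cheaper samplers cannot give such a result. With perfect hiding and non-interactive answers, adding independent noise of min-entropy at least one to each answer forces preprocessing time linear in $Q$.

The main tool is a sparse vector test driven by a single random integer, whose steps are cheap to certify.

## 1 Introduction

An institution that promises differential privacy (DP) is making a claim about randomness it must keep secret. Bell, Goldwasser, Kim, and Watson [3] showed how to check such a claim. In an offline stage, the curator commits to its database and flips hidden coins with a verifier. In an online stage, it answers each query with one message proving that the answer was formed from the committed data and coins.

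**The Cost of Many Queries.** The main theorem of [3] (Theorem 3) certifies the Binomial mechanism. Its offline stage runs $n2^d$ Σ-protocols and certifies $N=8\log(2/\delta)/\epsilon^2$ coins per query, where $\epsilon$ is the budget *for that query*. When $Q$ queries share a total budget $\epsilon$, composition raises $N$ above $Q/\epsilon^2$. The curator then certifies at least $Q^2/\epsilon^2$ coins. After about $\epsilon^2n^2$ queries, the noise is as large as the database.

**This Work.** We keep the three public-coin offline rounds, the one-message answers, and perfect hiding. We show that **at most $2\epsilon n\sqrt d$ certified coins suffice for any prescribed number of adaptive queries**, with error that grows only polylogarithmically in $Q$.

### 1.1 Our contributions

**Certified DP from a Fixed Supply of Coins.** Table 1 summarizes our protocols. Throughout, $\beta$ is the probability of an inaccurate answer, and
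$$\ell=\lceil\log_2(8nQ/\beta)\rceil .$$
An *operation* is a commitment, a homomorphic addition or scaling, or the creation or checking of a constant-size proof. Each costs $O(1)$ exponentiations or pairings.

| | Offline operations | Online operations | Error | Setting |
|---|---|---|---|---|
| [3] | $n2^d+\tilde O(Q^2/\epsilon^2)$ | $O(s)$ | $\tilde O(\sqrt Q/\epsilon)$ | Pedersen |
| Theorem 2 | $O(2^d+nd)$ | $O(s+\ell)$ | $\tilde O(\min\{\sqrt Q/\epsilon,\ d^{1/4}\sqrt{n/\epsilon}\})$ | Pedersen with a random oracle, or DLIN |
| Theorem B.1 | $O(2^d+nd+Q\ell)$ | $O(s+\ell)$ | as in Theorem 2 | Pedersen |

*Table 1: Costs for a total budget $(\epsilon,\delta)$. Online costs are per $s$-sparse query. $\tilde O$ hides logarithms of $n,Q,1/\beta,1/\delta$.*

**Limits.** Theorem 3 shows that removing $Q$ from the offline cost requires giving up independent noise. For pure DP, Theorem 6.2 shows that our number of coins is optimal among mechanisms that use a bounded number of coins, in a stated range of parameters.

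**Prior Work.** Biswas and Cormode [4] also certify Binomial noise. Later work widens the choice of distribution and lowers the cost of a sample.

- Meisingseth, Rechberger, and Schmid [21] construct random variable commitments for all efficiently sampleable distributions, and a certified Laplace mechanism.
- Noisette [22] samples through certified lookup tables.
- VDDP [25] samples discrete Laplace noise at polylogarithmic cost. It expands a short seed pseudorandomly, so its privacy is computational.

The mechanisms certified in these works draw new noise for each released number. We reduce the number of samples, and use no pseudorandomness to do so.

**Structure of Manuscript.** Section 2 fixes notation and tools, and Section 3 extends the definitions of [3] to adaptive queries. Section 4 builds the mechanism and Section 5 certifies it. Section 6 proves the lower bounds.

### 1.2 Technical Overview of Contributions

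We start from the private multiplicative weights mechanism of Hardt and Rothblum [15], in the iterative form of [14]. It predicts each answer from a public model of the data. A sparse vector test [9] raises an alarm when the prediction is bad, and the model is then updated. Alarms are rare, but the usual test draws fresh noise for *every* query. Simply deleting that noise destroys privacy [17].

Our test keeps a hidden running total $W$. Each query adds a weight that grows exponentially with its prediction error. The alarm sounds once $W/(\Lambda+W)$ exceeds a hidden uniform number, where $\Lambda$ is a public constant. A new random number is needed only after an alarm, and $O(\ell)$ bits of it suffice even for pure DP. The number of alarms is at most $\epsilon n\sqrt d/\ell$, so the factors of $\ell$ cancel.

**Theorem 1.** *Let $\epsilon\in(0,1]$, $\delta\in[0,1/e]$, and $\beta\in(0,1/2]$. There is an $(\epsilon,\delta)$-DP mechanism for $Q$ adaptive counting queries that reads $r\le 2\epsilon n\sqrt d$ random bits in total. With probability at least $1-\beta$, all its answers have error at most*
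$$\alpha=\begin{cases}O\Big(\min\Big\{\frac{\ell\sqrt{Q\ln(1/\delta)}}{\epsilon},\ \sqrt{\frac{n\ell}{\epsilon}}\,\big(d\ln\frac1\delta\big)^{1/4}\Big\}\Big)&\delta>0,\\[2mm] O\Big(\min\Big\{\frac{\ell Q}{\epsilon},\ \big(\frac{d\ell n^2}{\epsilon}\big)^{1/3}\Big\}\Big)&\delta=0.\end{cases}$$

We take the weights to be floating-point numbers, so one step of the mechanism is described by $O(\ell)$ quadratic constraints. We also check all $2^d$ monomial sums of the database with one polynomial identity, where [3] checks each monomial of each record. This gives the main result.

**Theorem 2.** *Assume either that discrete logarithms are hard, in the random oracle model, or that DLIN holds, with an honestly generated reference string. Let the group have prime order $q>2^{15\ell}$. Then the mechanism of Theorem 1 has a perfectly hiding Certified DP implementation with these costs.*

- ***Offline:*** *3 public-coin rounds and $O(2^d+nd)$ operations per party, including the check that the database is well formed.*
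- ***Online:*** *one message and $O(s+\ell)$ operations per party for an $s$-sparse query. On at most $\epsilon n\sqrt d/\ell$ queries, each party also performs $O(d2^d)$ arithmetic operations in the clear.*

The curator's ability to toss private coins online is no substitute for preprocessing. If those coins influenced the answers, a cheating curator could toss them twice and choose between the results.

**Theorem 3.** *Suppose a mechanism adds independent noise of min-entropy at least one to each of $Q$ answers, with $Q$ polynomial in the security parameter. In any perfectly hiding certified implementation with non-interactive answers (Definition 3.1), the curator reads at least $Q-o(1)$ random bits offline.*

### 1.3 Discussion and Related Works

**Accuracy.** The error rates in Theorem 1 are those of uncertified private multiplicative weights. For $\delta>0$ and $\ell=O(\log Q)$, the second term matches the worst-case lower bound of Lyu and Talwar [18], which sharpens [5], in the parameter range they treat.

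**Sources of the Ideas.** The stopping distribution of our test is a discrete form of the sparse vector technique with Gumbel noise, for which Durfee [8] gave a closed form. We sample that distribution by inversion. Mixing in a little uniform noise to obtain pure DP from finitely many bits is an idea of Balcer and Vadhan [1]. Our coin flipping and monomial commitments come from [3]. The proof systems are standard.

**Randomness in DP.** The works [6, 11, 12] reduce the randomness needed for a batch of queries known in advance, without certification. Cohen et al. [7] show that limited randomness restricts adaptive data analysis over very large domains. Our coin count grows with the dimension of the domain.

**What We Give Up.** Compared with [3], our verifier performs $O(\ell)$ more operations per query, maintains the public model, and must check answers in order. For small $Q$, the Binomial mechanism can be more accurate by a logarithmic factor. We have not optimized constants or implemented the protocol. We do not know whether our coin count is optimal when $\delta>0$.

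## 2 Preliminaries

**Counting Queries.** Let $X=\{0,1\}^d$. Databases $D=(x_1,\dots,x_n)\in X^n$ are *neighbors* if they differ in one record. A predicate $f:X\to\{0,1\}$ is given by its multilinear polynomial $\sum_S a_S\prod_{j\in S}x_j$, whose coefficients are integers with $|a_S|\le 2^d$. It is *$s$-sparse* if at most $s$ coefficients are nonzero. Its count is
$$f(D)=\sum_i f(x_i)=\sum_S a_SD_S,\qquad D_S=\sum_i\prod_{j\in S}x_{ij}.$$
We assume every query is a genuine predicate, which the curator can check in the clear.

**Fact 2.1** (Composition [10]). *An adaptive composition of $T$ mechanisms, each $(\epsilon_0,0)$-DP, is $(T\epsilon_0,0)$-DP. For every $\delta>0$ it is also $\big(\epsilon_0\sqrt{2T\ln(1/\delta)}+T\epsilon_0(e^{\epsilon_0}-1),\ \delta\big)$-DP.*

**Commitments.** Let $\lambda$ be the security parameter. We take $n$, $2^d$, and $\ell$ to be polynomial in $\lambda$, and allow non-uniform adversaries. Let $\mathbb F=\mathbb Z/q\mathbb Z$ for a prime $q>\max\{2^\lambda,2^{15\ell}\}$. Our commitments are linear in the value and the randomness, computationally binding, and perfectly hiding. In particular, every honestly formed commitment has an opening to $0$. Public constants are committed with randomness zero.

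**Σ-Protocols.** To prove knowledge of a preimage $w$ under a linear map $\varphi$, the prover sends $\varphi(a)$ for uniform $a$, receives $\chi\in\mathbb F$, and returns $a+\chi w$ (see [20]). Valid responses to two distinct challenges yield a preimage. Given the first message and the challenge, the response is uniform among valid responses. Hence no verifier's view depends on which preimage is used. Taking $\varphi$ to be the commitment map gives the *opening protocol*.

**Product Proofs.** A *system* is a list of constraints $A\cdot B=C$, where $A,B,C$ are affine forms over $\mathbb F$. By convention it includes $z\cdot1=z$ for each variable $z$. Its *size* counts constraints and nonzero coefficients. To prove a system, one commits to each variable, derives commitments to the forms homomorphically, and attaches a non-interactive *product proof* to each constraint.

**Definition 2.1.** Product proofs must satisfy three properties.

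- *Completeness:* A proof made from openings with $v_1v_2=v_3$ always passes the verifier's deterministic check.
- *Perfect witness indistinguishability:* For fixed commitments, all such openings give the same distribution of proofs.
- *Soundness:* A *refuter* is a polynomial-time test on a system, a partial assignment, and auxiliary data, which accepts only if the assignment extends to no solution. For each refuter, a PPT adversary has negligible probability of producing a valid proof of a system, valid openings of some of its variables, and auxiliary data on which the refuter accepts.

**Fact 2.2.** *Such commitments and constant-size product proofs exist under either assumption of Theorem 2.*

See Appendix A for the proof.

## 3 Certified Mechanisms for Adaptive Queries

**Interactive Setting.** An interactive mechanism $\mathsf M(D)$ replies to at most $Q$ queries in turn. An *analyst* $\mathsf A$ is a deterministic polynomial-time rule that picks the next query, or stops, given the replies so far. Write $\mathsf M_{\mathsf A}(D)$ for the resulting vector of replies.

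A protocol between a PPT Prover $\mathsf P$ and a PPT Verifier $\mathsf V$ begins with an offline stage. Online, $\mathsf V$ sends only the analyst's queries. For each one, $\mathsf P$ returns one message containing a reply, and $\mathsf V$ checks it deterministically. The **Output** is the vector of replies if every check passes, and $\perp$ otherwise. Let $\gamma_\perp=\Pr[\mathbf{Output}=\perp]$.

**Definition 3.1** (Adaptive CPM). The protocol is an *adaptive certified probabilistic mechanism* for $\mathsf M$ if the following hold for every analyst.

- *Correctness:* With honest parties, **Output** is distributed as $\mathsf M_{\mathsf A}(D)$.
- *Cheating-Verifier Soundness:* There is a possibly inefficient simulated Prover whose only access to $D$ is to forward each query to one instance of $\mathsf M(D)$ and relay the reply. For every value of the public parameters and oracle, every unbounded Verifier's view has the same distribution with the simulator as with $\mathsf P(D)$.
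- *Cheating-Prover Soundness:* From any PPT Prover one can extract a database $\tilde D$ such that $(\tilde D,\mathbf{Output})$ is within total variation distance $\gamma_\perp+\mathrm{negl}(\lambda)$ of $(\tilde D,\mathsf M_{\mathsf A}(\tilde D))$. If the Prover commits honestly to $D$, this holds with $\tilde D=D$.

For one query, this implies Definition 3.1 of [3]. It yields Certified DP just as in their Theorem 3.4.

**Lemma 3.1.** *Let $\mathsf M$ be $(\epsilon,\delta)$-DP, with all errors at most $\alpha$ except with probability $\beta$. In an adaptive CPM for $\mathsf M$, every Verifier's view of the honest Prover is $(\epsilon,\delta)$-DP.*

*For a PPT Prover who commits honestly to $D$, put $\gamma=\gamma_\perp+\mathrm{negl}(\lambda)$. Its output is inaccurate or $\perp$ with probability at most $\beta+\gamma$. It is also $(\epsilon,\delta+e^\epsilon\gamma)$-differentially close to the honest output on any neighbor $D'$.*

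*Proof.* A Verifier combined with the simulator is a randomized adaptive adversary for $\mathsf M$, which gives the first claim. For the rest, every event has the same probability under **Output** and $\mathsf M_{\mathsf A}(D)$, up to $\gamma$. Substitute this into the accuracy bound and into the two DP inequalities for $D,D'$. □

As in [3], the guarantee against a dishonest curator concerns the replies. It does not prevent that curator from leaking data by other means.

## 4 Private Multiplicative Weights from Few Coins

Fix a power of two $m$ with $4\ell m<n$, to be chosen in Section 4.3. Note that $2^\ell\ge16nQ$.

### 4.1 Threshold Testing with One Random Integer

For an integer $g\ge0$, write $\min\{g,4\ell m\}=im+t$ with $0\le t<m$, and define
$$w(g)=2^i(m+t),\qquad \Lambda=2^{3\ell}m .$$
Below the cap, $w(g+1)-w(g)=2^i$. Therefore
$$m\le w(g)\le w(g+1)\le(1+1/m)\,w(g),\qquad w(\ell m)=2^{-2\ell}\Lambda,\qquad w(4\ell m)=2^\ell\Lambda. \tag{1}$$

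**Construction 4.1.** Draw $U$ uniformly from $\{0,\dots,2^{8\ell}-1\}$ and set $W=0$. On receiving a *gap* $g$, add $w(g)$ to $W$. If
$$U\cdot(\Lambda+W)<2^{8\ell}\,W,$$
raise an *alarm* and stop. Otherwise *pass*.

Over at most $Q$ gaps, we always have
$$\Lambda+W\le(1+Q2^\ell)\Lambda\le2^{2\ell}\Lambda<2^{6\ell}. \tag{2}$$

**Lemma 4.1.** *Fix gaps $g_1,\dots,g_k$ with $k\le Q$. The outcome of the test is the index of the alarm, or "none."*

1. *Changing every gap by at most $1$ changes the probability of each outcome by a factor of at most $e^{4/m}$.*
2. *The probability of an alarm at a gap below $\ell m$ is at most $2^{-\ell}$.*
3. *The probability that some gap of at least $4\ell m$ passes is at most $2^{-\ell}$.*

*Proof.* Let $W_t=\sum_{j\le t}w(g_j)$ and $F(W)=W/(\Lambda+W)$. Since $F$ is increasing, an alarm occurs by step $t$ with probability $2^{-8\ell}\lceil2^{8\ell}F(W_t)\rceil$. So the outcomes $t$ and "none" have probabilities within $2^{-8\ell}$ of
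$$\pi_t=F(W_t)-F(W_{t-1})=\frac{\Lambda\,w(g_t)}{(\Lambda+W_t)(\Lambda+W_{t-1})},\qquad \pi_{\rm none}=\frac{\Lambda}{\Lambda+W_k}.$$
By (1) and (2), each of these is at least $2^{-7\ell}$. Each true probability is therefore its $\pi$ times a factor in $[1-2^{-\ell},1+2^{-\ell}]$.

For Item 1, each $\pi$ has at most three factors that depend on the gaps, and by (1) each changes by a factor of at most $1+1/m$. Rounding contributes at most $(1+2^{-\ell})/(1-2^{-\ell})\le e^{3\cdot2^{-\ell}}\le e^{1/m}$.

For Item 2, a gap below $\ell m$ has $\pi_t\le w(g_t)/\Lambda\le2^{-2\ell}$. The total probability is at most $2Q2^{-2\ell}\le2^{-\ell}$.

For Item 3, such a pass requires $2^{-8\ell}U\ge F(2^\ell\Lambda)\ge1-2^{-\ell}$. □

### 4.2 Noisy Counts

After an alarm, we release an estimate of the true count $v\in\{0,\dots,n\}$.

**Construction 4.2.** Using at most $7\ell$ random bits, independently draw:

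- $u$ uniform in $\{0,\dots,m-1\}$, and $V$ uniform in $\{0,\dots,2^\ell-1\}$;
- $G$ and $G'$, the numbers of leading zeros in two uniform strings of $2\ell$ bits;
- $B$, the product of $\ell$ uniform bits.

Let $J=G-G'+BV$. Output the integer $b\in[-2^{\ell-1},2^{\ell-1})$ with
$$b\equiv\lfloor(v+u)/m\rfloor+J\pmod{2^\ell}.$$

**Lemma 4.2.** *Changing $v$ by $1$ changes the probability of each $b$ by a factor of at most $e^{1/m}$. Moreover, $|mb-v|<\ell m$ except with probability at most $3\cdot2^{-\ell}$.*

*Proof.* Let $\nu_0$ and $\nu$ be the distributions of $G-G'$ and $J$ modulo $2^\ell$. We have $\Pr[G=i]\le2\Pr[G=i+1]$ for $i<2\ell$, and $\Pr[G=2\ell]=2^{-2\ell}$. Together with the symmetry of $\nu_0$, this gives
$$\nu_0(j)\le2\nu_0(j\pm1)+2^{-2\ell}.$$
Since $\nu(j)=(1-2^{-\ell})\nu_0(j)+2^{-2\ell}$, it follows that $\nu(j)\le2\nu(j\pm1)$.

For $v=am+t$ with $0\le t\le m$, the probability of $b$ is
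$$(1-t/m)\,\nu(b-a)+(t/m)\,\nu(b-a-1).$$
Two consecutive values of $v$ can be written with the same $a$. The two $\nu$-values differ by at most the smaller of them, and the probability is at least that smaller value. Changing $t$ by $1$ thus changes the probability by a factor of at most $1+1/m$.

Except with probability $3\cdot2^{-\ell}$, we have $B=0$ and $G,G'<\ell$. Then $|J|\le\ell-1$, and no reduction modulo $2^\ell$ occurs because $n+\ell<2^{\ell-1}$. Finally, $|m\lfloor(v+u)/m\rfloor-v|<m$. □

### 4.3 The Mechanism

Let $\eta=\ell m/(2n)$ and $T=\min\{Q,\lceil d/\eta^2\rceil\}$. Since $\eta<1/8$,
$$T\le5dn^2/(\ell m)^2. \tag{3}$$

**Construction 4.3.** The mechanism runs in at most $T$ *epochs*. Each epoch has its own $15\ell$ coins, which supply one run each of Constructions 4.1 and 4.2. Thus $r=15\ell T$. The mechanism keeps a public distribution $p$ on $X$, initially uniform. On query $f$:

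1. Compute, by a fixed deterministic rule, a prediction $\hat v\in\{0,\dots,n\}$ with $|\hat v-n\,\mathbb E_pf|\le1$.
2. Feed the gap $|f(D)-\hat v|$ to the current test. If it passes, reply "pass." The answer is $\hat v$.
3. On an alarm, apply Construction 4.2 to $f(D)$ and reply $b$. The answer is $mb$. Let $\sigma=\mathrm{sign}(mb-\hat v)$, multiply each $p(x)$ by $e^{\sigma\eta f(x)}$, renormalize, and start a new epoch.

After $T$ alarms, every reply is "pass."

**Remark 4.1** (Computing Predictions). Store the integer scores $\sum\sigma f(x)$, which determine $p$, and the $2^d$ monomial expectations under $p$. Since $\sum_S|a_S|\le4^d$, a precision of $O(d+\log n)$ bits suffices, and a prediction takes $O(s)$ arithmetic operations. An update takes $2^d$ evaluations of the exponential and two subset-sum transforms, for $O(d2^d)$ arithmetic operations.

**Theorem 4.3** (restated Theorem 1). *For a suitable $m$, Construction 4.3 has the privacy, error, and coin count stated in Theorem 1. Furthermore, $r=O(d\ell n^2/\alpha^2)$.*

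*Proof.* **Parameters:** Let $L=\ln(1/\delta)$ when $\delta>0$, and set
$$m_0=\begin{cases}\min\big\{20\sqrt{QL}/\epsilon,\ \big(45n\sqrt{dL}/(\epsilon\ell)\big)^{1/2}\big\}&\delta>0,\\ \min\big\{5Q/\epsilon,\ \big(25dn^2/(\epsilon\ell^2)\big)^{1/3}\big\}&\delta=0.\end{cases}$$
Let $\alpha=8\ell m_0$. If $\alpha\ge n$, we simply answer $0$ to every query, with no coins and nothing to certify. Otherwise $n/\ell>8m_0$, and substituting this into the definition shows $m_0\ge1$. Let $m$ be the least power of two with $m\ge m_0$. Then $4\ell m<\alpha<n$.

Use $T\le Q$ if the first term attains the minimum, and (3) if the second does. In both cases,
$$T\le\frac{\epsilon^2m^2}{400L}\quad(\delta>0),\qquad T\le\frac{\epsilon m}5\quad(\delta=0). \tag{4}$$

**Coins:** For $\delta>0$, multiplying (3) and (4) gives $T^2\le\epsilon^2dn^2/(80\ell^2L)$. Hence $r\le2\epsilon n\sqrt{d/L}$. For $\delta=0$, (4) gives $r\le3\epsilon\ell m\le\epsilon n$. The bound $r=O(d\ell n^2/\alpha^2)$ follows from (3) and $m\ge\alpha/(8\ell)$.

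**Privacy:** Fix a deterministic, possibly unbounded adversary and the replies preceding an epoch. The queries it would ask if the test kept passing are then fixed, and so are their predictions. On neighboring databases, each gap differs by at most $1$. By Lemmas 4.1 and 4.2, the epoch is $(\epsilon_0,0)$-DP with $\epsilon_0=5/m$.

Now apply Fact 2.1 with (4). For $\delta=0$, the total is $T\epsilon_0\le\epsilon$. For $\delta>0$, we have $\epsilon_0\le\epsilon/(4\sqrt{TL})$, so the total is at most $\sqrt2\,\epsilon/4+2T\epsilon_0^2\le\epsilon$.

**Accuracy:** Call an epoch *bad* if an event in Item 2 or 3 of Lemma 4.1 occurs, or if its noisy count errs by at least $\ell m$. Some epoch is bad with probability at most $5T2^{-\ell}\le\beta$. Suppose none is.

At an alarm, $|f(D)-\hat v|\ge\ell m>|mb-f(D)|$, so $\sigma$ is the sign of $f(D)-\hat v$. Let $h$ be the empirical distribution of $D$. Then
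$$\sigma(\mathbb E_hf-\mathbb E_pf)\ge(\ell m-1)/n\ge\eta .$$
By Hoeffding's lemma, the update lowers $\mathrm{KL}(h\|p)$ by
$$\sigma\eta\,\mathbb E_hf-\ln\mathbb E_pe^{\sigma\eta f}\ \ge\ \sigma\eta(\mathbb E_hf-\mathbb E_pf)-\eta^2/8\ \ge\ 7\eta^2/8 .$$
The divergence starts at no more than $d\ln2$ and stays nonnegative. So there are fewer than $d/\eta^2$ alarms. Also, fewer than $Q$ alarms precede any query. Every query therefore falls within the $T$ epochs. Passes have error below $4\ell m$, and alarms have error below $\ell m$. □

## 5 Answering Adaptive Counting Queries with Certified DP

### 5.1 Constraints for One Reply

Let $\mathrm{Range}_k(A)$ denote the constraints $z_j\cdot z_j=z_j$ and $A=\sum_{j<k}2^jz_j$ on $k$ new variables. Since $q>2^{15\ell}$, for $k\le14\ell$ an integer of absolute value at most $2^{14\ell}$ satisfies $\mathrm{Range}_k$ exactly when it lies in $[0,2^k)$.

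**Lemma 5.1.** *For an $s$-sparse query and a claimed reply, there is a system of size $O(s+\ell)$, computable from public data, with the following property. Suppose the variables for the $D_S$, the epoch's coins, and the old total $W$ hold their values in Construction 4.3. Then the system is solvable if and only if the claimed reply is the mechanism's reply. In every solution, a designated variable $W'$ holds the new total.*

*Proof.* Each group of constraints below forces the stated values.

1. *Count and gap.* Require $v=\sum_Sa_SD_S$, $(g-v+\hat v)(g+v-\hat v)=0$, and $\mathrm{Range}_\ell(g)$. Then $v=f(D)$ and $g=|v-\hat v|$.

2. *Cap.* Require $(\bar g-g)(\bar g-4\ell m)=0$, $\mathrm{Range}_\ell(g-\bar g)$, and $\mathrm{Range}_\ell(4\ell m-\bar g)$. Then $\bar g=\min\{g,4\ell m\}$.

3. *Weight.* Require $\mathrm{Range}_\ell(\bar g)$, with digits $z_j$. For $\kappa=\log_2m$,
$$w(g)=\Big(m+\sum_{j<\kappa}2^jz_j\Big)\prod_{\kappa\le j<\ell}\Big(1+\big(2^{2^{j-\kappa}}-1\big)z_j\Big).$$
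This identity holds over the integers, hence in $\mathbb F$. Compute it with a chain of at most $\ell$ products, and require $W'=W+w(g)$.

4. *Test.* The integer $U$ is affine in the coins. With one product, compute $E=U(\Lambda+W')-2^{8\ell}W'$. By (2), $|E|<2^{14\ell}$. Require $\mathrm{Range}_{14\ell}(E)$ for a claimed pass, and $\mathrm{Range}_{14\ell}(-E-1)$ for a claimed alarm.

5. *Noisy count,* for a claimed reply $b\in[-2^{\ell-1},2^{\ell-1})$. Require $\mathrm{Range}_\ell(a)$ and $\mathrm{Range}_\kappa(v+u-ma)$, so that $a=\lfloor(v+u)/m\rfloor$. The number of leading zeros of a bit string $c$ is $\sum_j\prod_{i\le j}(1-c_i)$, so $O(\ell)$ products compute $J$. Finally, require $a+J=b+2^\ell z$ with $z$ a bit. Since $0\le a+J+2^{\ell-1}<2^{\ell+1}$, this is solvable exactly for the correct $b$. □

### 5.2 The Protocol

**Construction 5.1.**

*Offline stage:*

1. $\mathsf P$ commits to the $nd$ record bits $x_{ij}$, the $2^d$ sums $D_S$, and $r$ uniform bits $c_k$. It starts an opening protocol for each commitment.
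2. $\mathsf V$ sends uniform $y\in\{0,1\}^r$ and $\rho\in\mathbb F^d$, and one uniform challenge $\chi\in\mathbb F$.
3. $\mathsf P$ completes the opening protocols with challenge $\chi$. It proves the system stating that all $x_{ij}$ and $c_k$ are bits and that
$$\sum_SD_S\prod_{j\in S}\rho_j=\sum_{i=1}^n\prod_{j=1}^d(1+\rho_jx_{ij}). \tag{5}$$
The right side is computed with at most $nd$ products.

The mechanism's coins are $c\oplus y$. Since $y$ is public, each coin is an affine form in a committed variable.

*Online stage:* On query $f$, $\mathsf P$ sends the reply of Construction 4.3 and proves the system of Lemma 5.1. It reuses the commitments to the $D_S$, the coins, and the previous total. At the start of an epoch, that total is the constant $0$. $\mathsf V$ checks the format of the reply and the proof. After $T$ alarms, $\mathsf V$ accepts only "pass," which needs no proof.

**Theorem 5.2** (restated Theorem 2). *With the commitments and proofs of Fact 2.2, Construction 5.1 is an adaptive CPM for Construction 4.3, with the costs in Theorem 2. By Lemma 3.1, it achieves Certified DP.*

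*Proof.* **Correctness:** Expanding the right side of (5) gives the left side, for every $\rho$. The online systems are solvable by Lemma 5.1, for every value of the coins. So $\mathsf V$ always accepts. The coins $c\oplus y$ are uniform.

**Cheating-Verifier Soundness:** Fix the public parameters, the oracle, and the Verifier's coins. We change the Prover in two steps, neither of which changes the distribution of the view.

First, generate each opening protocol and product proof from the lexicographically first openings to $0$ of the commitments involved. These openings exist, and they are valid witnesses because $0\cdot0=0$. Perfect witness indistinguishability applies to one proof at a time.

The randomness of each commitment is now used only to form that commitment. Second, by perfect hiding, replace every commitment that is sent with a fresh commitment to $0$.

The offline view is now independent of $D$ and $c$. Hence $c\oplus y$ is uniform and independent of that view. Each system depends only on public data and the replies. So the Prover uses $D$ and $c\oplus y$ only to run the mechanism, and it is the required simulator.

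**Cheating-Prover Soundness:** Condition on the public parameters, the oracle, and the Prover's coins, which fix its first message. Call a second message *good* if the Prover answers it with valid responses in all opening protocols. Let $\theta$ be the fraction of good messages.

If $\theta>0$, the extractor tries independent second messages until two are good. If their challenges differ, it obtains openings of all commitments in the first message. Call the extracted values *well formed* if all $x_{ij}$ and $c_k$ are bits and the $D_S$ are the monomial sums of these records. In that case, let $\tilde D$ and $\tilde c$ be the extracted records and bits. In every other case, give them fixed default values.

The real second message is independent of the extractor's results. Let $Y^*$ be the replies of Construction 4.3 on $\tilde D$, with analyst $\mathsf A$ and coins $\tilde c\oplus y$. Then $(\tilde D,Y^*)$ is distributed as $(\tilde D,\mathsf M_{\mathsf A}(\tilde D))$. It therefore suffices to prove
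$$\Pr\big[\mathbf{Output}\notin\{Y^*,\perp\}\big]=\mathrm{negl}(\lambda).$$
This event requires a good real second message, together with one of three cases.

1. *The extractor's challenges coincide.* A random good message has any given challenge with probability at most $1/(\theta q)$. This case contributes at most $\theta\cdot1/(\theta q)=1/q$.

2. *The extracted bits are bits and (5) holds, but some $D_S$ is wrong.* Then $\rho$ is a root of a nonzero polynomial of degree at most $d$, chosen independently of $\rho$. By Schwartz–Zippel, this has probability at most $d/q$.

3. *All proofs are accepted, and the extracted values either violate a bit constraint or (5), or are well formed while $\mathbf{Output}\ne Y^*$.*

In Case 3, the union of the proved systems has no solution extending the extracted values. For well-formed values, this follows from Lemma 5.1 by induction up to the first wrong reply. The condition can be tested in polynomial time from the transcript and the extracted values, so it defines a refuter.

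Consider the adversary that runs the protocol and calls the extractor only when the real second message is good. Its expected number of reruns is at most $2$. Suppose Case 3 had probability at least $\xi=1/\mathrm{poly}(\lambda)$. By Markov's inequality, stopping after $4/\xi$ reruns would leave success probability at least $\xi/2$. This contradicts Definition 2.1.

If the record commitments were made honestly for $D$, use $D$ in place of $\tilde D$. The only new case is that the real second message is good and the extracted records differ from $D$. By the same truncation and binding, this has negligible probability.

**Complexity:** The offline system has size $O(2^d+nd+r)$, and $r\le2\epsilon n\sqrt d\le2nd$. The online system has size $O(s+\ell)$. There are at most $T=r/(15\ell)\le\epsilon n\sqrt d/\ell$ alarms, each with the cost given in Remark 4.1. □

**Remark 5.1** (Public Verifiability). The offline stage is public-coin and reveals nothing about $D$, so a public registrar in the sense of [3] can run it. Anyone who trusts the registrar's coins can then check the log of answers. The bits $y$ are still sent interactively, so the Fiat–Shamir attack in [3, Theorem 4.5] does not apply.

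## 6 Limits on Preprocessing

The first bound builds on the resampling attack of [3, Theorem 4.5].

**Theorem 6.1** (restated Theorem 3). *Suppose the honest Prover of an adaptive CPM reads at most $R$ random bits offline, and any number online. Fix $D$ and a polynomially long sequence of $Q$ queries. Then some set of at most $2^R$ reply vectors has probability $1-\mathrm{negl}(\lambda)$ under the mechanism. In particular, if the replies are independent and each has min-entropy at least one, then $R\ge Q-o(1)$.*

*Proof.* Let $S$ consist of the public parameters, the oracle, and the Verifier's offline view. Let $\omega$ be the Prover's offline coins. Given $(S,\omega)$, let $Y$ and $Y'$ be the replies in two independent runs of the honest online Prover, encoded as bit strings of one polynomial length.

For a position $i$, consider a Prover who is honest offline, computes both runs in advance, and plays the one with the smaller $i$th bit. It can do so because the Verifier sends only the fixed queries. By correctness, it is never rejected. Its $i$th bit equals $1$ with probability
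$$\Pr[Y_i=1]-\tfrac12\Pr[Y_i\ne Y'_i].$$
Cheating-Prover soundness makes $\Pr[Y_i\ne Y_i']$ negligible for the worst $i$. A union bound gives $\Pr[Y\ne Y']=\mathrm{negl}(\lambda)$.

Let $\bar y(S,\omega)$ be the most likely value of $Y$ given $(S,\omega)$. Then $\Pr[Y=\bar y(S,\omega)]\ge\Pr[Y=Y']=1-\mathrm{negl}(\lambda)$. By cheating-Verifier soundness, $Y$ is independent of $S$ and has the mechanism's distribution. For some value of $S$, the set $\{\bar y(S,\omega)\}_\omega$ is therefore as claimed. For independent replies, its probability is at most $2^{R-Q}$. □

The second bound is a packing argument of the kind used by Hardt and Talwar [16].

**Theorem 6.2.** *Let $\alpha\le n/64$ and $k=\lfloor(n/\alpha)^2\ln Q/1024\rfloor$. Suppose $32\le k\le\min\{n,2^{d/2}\}$ and $Q\ge(60dk)^2$. There are $Q$ predicates with the following property. If an $(\epsilon,0)$-DP mechanism reads at most $r$ random bits, and on every database answers all of them within $\alpha$ with positive probability, then $r\ge dk/10$.*

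*Proof.* Take $k$ disjoint blocks of $X$, each of size $K=\lfloor2^d/k\rfloor\ge2^{d/2-1}$. Consider sets with one point from each block. Greedy selection gives a family of such sets, any two differing in at least $k/2$ blocks, of size at least
$$\frac{K^k}{2^kK^{k/2}}\ge2^{k(d/4-3/2)}\ge2^{dk/10}.$$
The last step uses $d\ge10$, which follows from $32\le2^{d/2}$. Turn each set into a database by repeating its points $\lfloor n/k\rfloor\ge n/(2k)$ times and padding with a fixed record.

Take two members, and let $j\ge k$ be the size of their symmetric difference, which is even. For a uniformly random predicate, their counts differ by $\lfloor n/k\rfloor(Z-j/2)$, where $Z\sim\mathrm{Binomial}(j,1/2)$. For even $j$ and integer $0\le t\le j/8$, we have $\Pr[Z\ge j/2+t]\ge e^{-16t^2/j}/15$ [19, Proposition 7.3.2].

Choose $t=\lfloor4\alpha k/n\rfloor+1\le k/8$. Then
$$16t^2/j\le512k(\alpha/n)^2+32/k\le\tfrac12\ln Q+1 .$$
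So the counts differ by more than $2\alpha$ with probability at least $1/(41\sqrt Q)$. All of $Q$ independent predicates fail to separate the pair with probability at most $e^{-\sqrt Q/41}<2^{-2dk}$. There are fewer than $2^{2dk}$ pairs, so some choice of predicates separates them all.

Under pure DP, all databases have the same set of possible outputs. This set has at most $2^r$ elements, and it contains a different accurate output for each member of the family. □

Under these hypotheses, if also $Q\ge n$ and $\beta\ge1/Q$, then $\ell=O(\log Q)$. For $\delta=0$, Theorem 4.3 then uses $O(dk)$ coins, which matches the bound.

## A Product Proofs for Homomorphic Commitments

We prove Fact 2.2.

**Pedersen Commitments with a Random Oracle.** Let $\mathsf{Commit}(v;\Pi)=v\mathfrak g+\Pi\mathfrak h$ [23]. For commitments $C_1,C_2,C_3$, define the linear map
$$\varphi(v_1,\Pi_1,v_2,\Pi_2,\Pi')=(v_1\mathfrak g+\Pi_1\mathfrak h,\ v_2\mathfrak g+\Pi_2\mathfrak h,\ v_2C_1+\Pi'\mathfrak h).$$
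Preimages of $(C_1,C_2,C_3)$ correspond to openings with $v_3=v_1v_2$, through $\Pi_3=v_2\Pi_1+\Pi'$. The product proof is the Σ-protocol for $\varphi$, with the challenge obtained by hashing the three commitments and the first message. Completeness and perfect witness indistinguishability hold for every fixed oracle.

Soundness is a forking argument [24]. Suppose an adversary wins with probability at least $\xi=1/\mathrm{poly}(\lambda)$. Let it make $t$ distinct oracle queries, including those needed to check its output. Call index $i$ *useful* in a run if the $i$th query is the hash input of a valid proof in the output.

Run the adversary once. For each $i$, rerun it $K=\lceil4t/\xi\rceil$ times with the same coins and first $i-1$ oracle answers, and fresh answers thereafter. Let $\theta_i$ be the probability that $i$ is useful given this prefix. Then $i$ is useful in the first run but in no rerun with probability
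$$\mathbb E[\theta_i(1-\theta_i)^K]\le1/K .$$
Some rerun repeats its original challenge with probability at most $tK/q$.

So with probability at least $3\xi/4-\mathrm{negl}(\lambda)$, the adversary wins and we extract satisfying openings for every constraint. The constraints $z\cdot1=z$ give an opening of every variable. If all these values agreed with one another under the homomorphism, and with the adversary's openings, they would form a solution extending the refuted assignment. Hence some commitment has been opened to two values, which yields the discrete logarithm of $\mathfrak h$.

**DLIN.** Groth and Sahai [13] give linear commitments to elements of $\mathbb F$, with constant-size proofs of $v_1v_2=v_3$. Under the decisional linear assumption, the reference string has two indistinguishable modes, both with perfect completeness.

- In binding mode, every commitment determines a unique value, and proofs are perfectly sound for these values.
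- In hiding mode, commitments are perfectly hiding, and the distribution of a proof depends only on the commitments.

We use hiding mode. The winning event of Definition 2.1 and the event of a double opening are both efficiently recognizable. Both are impossible in binding mode, so both have negligible probability in hiding mode. □

## B A Construction from Pedersen Commitments Alone

Preprocessed multiplication triples [2] remove the random oracle, at the price of preprocessing that grows with $Q$.

**Theorem B.1.** *Let $Q$ be polynomial in $\lambda$, and assume only that discrete logarithms are hard in a group of prime order $q>2^{15\ell}$. Then the conclusion of Theorem 2 holds with $O(2^d+nd+Q\ell)$ offline operations. The online cryptographic work consists only of homomorphic operations and openings.*

*Proof.* Let $K=O(2^d+nd+Q\ell)$ bound the number of variables and constraints in Construction 5.1. In its first message, $\mathsf P$ also commits to $K$ uniform masks and to $K$ triples $(a,a',aa')$ with $a,a'$ uniform. It runs the opening protocol for each mask and the interactive product protocol of Appendix A for each triple, all with challenge $\chi$.

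To introduce a later variable, $\mathsf P$ sends its value minus an unused mask. Both parties derive its commitment. To prove $v_1v_2=v_3$, $\mathsf P$ takes an unused triple and opens $t_1=v_1-a$ and $t_2=v_2-a'$. It then opens
$$v_3-aa'-t_2a-t_1a'-t_1t_2$$
to zero. This expression equals $v_3-v_1v_2$, which gives correctness.

**Cheating-Verifier Soundness:** Run the Σ-protocols from openings to $0$, as before. The randomness in a Pedersen opening is determined by the commitment and the value, so the simulator can compute it from them. The commitments are independent of the committed values. Every new value sent is either $0$ or is masked by a fresh uniform field element. The rest of the argument is unchanged.

**Cheating-Prover Soundness:** The extractor now also opens every mask and triple, and the extracted triples are correct. Every later commitment is a public affine combination of commitments in the first message, so the extractor knows an opening of it. Unless binding is broken, the Prover's revealed values agree with these openings. The extracted values then extend to a solution of every accepted system. With the same truncation, Case 3 in the proof of Theorem 5.2 thus has negligible probability. The other cases are unchanged. □
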